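# TIGHT RATES FOR FIRST-PRICE AUTOBIDDING FROM SHORT REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic first-price auctions with independent values and competing bids, an autobidder that observes every win and loss can keep both regret and return-on-investment (ROI) violation at $\widetilde O(T^{2/3})$ (Anonymous, 2027). We determine how far this feedback can be compressed. After each block of $n$ auctions, the bidder receives an $\ell$-bit summary of that block's outcomes, computed by a function of its choice. We prove that regret or violation must be of order
$$n+T^{2/3}+\min\{(n/\ell)^{1/3}T^{2/3},\ \ell^{-1/5}T^{7/10}\}$$
in the worst case, up to logarithmic factors. We give a matching algorithm whenever a report can hold one count, that is, $\ell\ge\lceil\log_2(n+1)\rceil$. For such reports of logarithmic length, the optimal rate is $\widetilde\Theta(T^{7/10})$ at every block length from $T^{1/10}$ to $T^{7/10}$. With sufficiently fine bids, total spending per block is enough to attain this rate. The total number of wins is not: it forces $\widetilde\Omega(T^{5/7})$ once $n\ge T^{1/7}$. The characterization extends to a hard budget proportional to the horizon when $\ell\ge3\lceil\log_2(T+1)\rceil$.

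## 1 INTRODUCTION

An autobidder tries to collect as much value as possible while keeping total payment below total value, and sometimes below a budget. In a first-price auction, this requires learning how the chance of winning depends on the bid. The usual bandit model supplies the outcome of every auction. A bidder that works from periodic reports has less to go on. It sees each value and chooses each bid, but it later receives only an invoice or a few counters covering many auctions.

Our starting point is the work of Anonymous (2027). For independent values and competing bids, that paper improves the $\widetilde O(T^{3/4})$ bound of Li et al. (2025) to a tight $\widetilde O(T^{2/3})$ bound on regret and ROI violation. Its algorithm keeps one estimate per bid, shares it across all values, and updates it after every auction. The variety of values therefore has no effect on the rate. This argument needs each outcome to be attributed to its bid. We ask whether the guarantee survives with less than one bit per auction, and what replaces it when it does not.

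**Our results.** For blocks of $n$ auctions and reports of $\ell$ bits, define
$$\Gamma(T,n,\ell)=n+T^{2/3}+\min\left\{(n/\ell)^{1/3}T^{2/3},\ \ell^{-1/5}T^{7/10}\right\}.\tag{1}$$
Every algorithm has regret or violation $\widetilde\Omega(\Gamma)$ on some instance, however it designs its reports, and even if it knows all values in advance (Theorem 2). For $\ell\ge\lceil\log_2(n+1)\rceil$, our algorithm keeps both at $\widetilde O(\Gamma)$ (Theorem 1). In this range, the rate $\widetilde O(T^{2/3})$ is attainable exactly when
$$n=\widetilde O(T^{2/3})\qquad\text{and}\qquad \ell=\widetilde\Omega(\min\{n,T^{1/6}\}).$$

We also study two fixed reports: total spending (Corollary 1) and the total number of wins (Theorem 3). For $T^{1/7}\le n\le T^{2/3}$, the results are as follows.

| Report after each block | Larger of regret and violation, minimax |
|---|---|
| At least $T^{1/6}$ bits chosen by the bidder | $\widetilde\Theta(T^{2/3})$ |
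| $\lceil\log_2(n+1)\rceil$ bits chosen by the bidder | $\widetilde\Theta(T^{7/10})$ |
| Total spending, with bid increments of about $T^{-4}$ | $\widetilde\Theta(T^{7/10})$ |
| Total number of wins | $\widetilde\Omega(T^{5/7})$ |

The last row is a lower bound only. Theorem 4 shows that (1) remains the optimal rate under a hard budget proportional to $T$, provided $\ell\ge3\lceil\log_2(T+1)\rceil$.

**Technique overview.** The exponent $7/10$ comes from a conflict between bidding well and measuring well. Reaching accuracy $\varepsilon$ may require testing $1/\varepsilon$ bids with $1/\varepsilon^2$ samples each. One counter measures one bid, so it is most useful when many auctions in the block share that bid. Different values, however, call for different bids.

Suppose a fraction $x$ of the auctions, with neighboring values, receive a common bid. The loss is of second order, about $x^2$ in each of these auctions, and so about $x^3$ per round. Setting $x^3=\varepsilon$ and $xT=\varepsilon^{-3}$ gives a total loss of $\varepsilon T=T^{7/10}$.

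The algorithm realizes this calculation for arbitrary distributions. It pools auctions whose optimistic decisions are close and monitors a random subset of the pools. Pooling changes the Lagrangian score only to second order, but it changes value and payment to first order. We therefore update the ROI multiplier with predictions averaged over the monitoring decision. This accounts for the first-order change while keeping the pools independent of which ones are monitored.

The lower bound shows that no encoding escapes the conflict. It hides one slightly improved bid for each of many values. A short report carries limited information about bids that are used rarely within a block. A bid that is used often must have been submitted at the wrong values, so information about it can be charged to the bidder's loss.

### 1.1 Related Work

**ROI-constrained first-price bidding.** Aggarwal et al. (2025), Li et al. (2025), Hu et al. (2026) and Anonymous (2027) all assume feedback from each auction. We use the benchmark and violation measure of Anonymous (2027), whose model is the case $n=\ell=1$. We also borrow that paper's potential argument for the multipliers, which builds on the update of Feng et al. (2023). Hiding a small improvement among equally good bids goes back to Kleinberg & Leighton (2003). Sharing observations across values is the cross-learning of Balseiro et al. (2019).

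**Bandits with limited communication.** The closest feedback model is that of Lau et al. (2026), who study linear bandits with one bit per batch. They show that this can preserve near-optimal regret for batch sizes up to $\widetilde O(\sqrt T)$. In our problem, short reports change the exponent. Hanna et al. (2022) compress individual rewards, and Lyu & Huang (2026) limit memory and batches in Lipschitz bandits. Esfandiari et al. (2022) reveal feedback only for groups of users assigned the same arm. Their model imposes pooling, whereas here it emerges as an optimal use of an arbitrary short report.

**Tools.** The adaptive partition follows Kleinberg et al. (2008) and its batched form in Feng et al. (2022). The pooling rule is a version of Dudley's (1974) approximation of a convex curve. The bound for rarely used bids adapts the sub-Gaussian argument of Barnes et al. (2020) from scores to truncated likelihood ratios. Shamir (2014) proves related bounds for finding a biased coordinate under information constraints.

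## 2 PRELIMINARIES

There are $T$ auctions. Values $v_t\in[0,1]$ are i.i.d. from $H$, highest competing bids $d_t\in[0,1]$ are i.i.d. with CDF $F$, and the two sequences are independent. Both distributions are unknown. After seeing $v_t$, the bidder chooses $b_t\in[0,1]$. Its outcome, value and payment are
$$X_t=\mathbf 1\{b_t\ge d_t\},\qquad R_t=v_tX_t,\qquad P_t=b_tX_t.$$

**Block reports.** The horizon is divided into consecutive blocks of $n\le T$ auctions, of which the last may be shorter. No outcome is revealed during a block. At its end, the bidder names a function from the block's outcomes to $\{0,1\}^\ell$ and receives its value. The function may depend on everything the bidder has seen, including that block's values and bids. It has no other access to outcomes of earlier blocks.

**Benchmark, regret and violation.** The benchmark knows $F$ and $V^T=(v_1,\dots,v_T)$ and picks a bid distribution for each round. Let $\mathrm{OPT}(F,V^T)$ be the supremum of its expected total value, subject to expected total payment being at most expected total value. Let $\mathrm{OPT}_B(F,V^T)$ also require expected total payment at most $B$. Define
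$$\mathrm{Reg}_T=\mathbb E\Big[\mathrm{OPT}(F,V^T)-\sum_tR_t\Big],\qquad \mathrm{Viol}_T=\mathbb E\Big[\Big(\sum_t(P_t-R_t)\Big)_+\Big],$$
and define $\mathrm{Reg}^B_T$ with $\mathrm{OPT}_B$ in place of $\mathrm{OPT}$. Tildes hide powers of $\log T$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 LEARNING FROM BLOCK REPORTS

This section treats the ROI constraint alone. We give the algorithm and its guarantee first, followed by the lower bounds.

### 3.1 The bidding algorithm

A report holds $k=\lfloor\ell/\lceil\log_2(n+1)\rceil\rfloor\ge1$ counters. Let $\varepsilon$ be the largest power of two not exceeding
$$\varepsilon_0=\max\Big\{T^{-1/3},\ \min\big\{(n/(kT))^{1/3},\ k^{-1/5}T^{-3/10}\big\}\Big\}.\tag{2}$$
Set $M=\lceil2(k/\varepsilon)^{1/3}\rceil$, $L=\lceil2\ln T\rceil$ and $\eta=T^{-2/3}/2$.

**Cells.** The algorithm covers $[0,1]$ by dyadic intervals $I=[a_I,u_I]$ with disjoint interiors, called cells. Each has an optimistic win probability $q_I$ and a predicted payment $p_I=a_Iq_I$. Initially the only cell is $[0,1]$, with $q_I=1$.

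A cell of width $|I|>\varepsilon$ is refined by sampling the right endpoints of its two halves. Each half $I^+$ has a quota of $L/|I^+|^2$ samples, called *tests*. The left half is *pending* first. The right half becomes pending in the block after the left quota is filled. At the end of the block in which the right quota is filled, the halves replace $I$, with
$$q_{I^+}=\min\{1,\ \text{fraction of the tests of }I^+\text{ won}+|I^+|\}.$$

**Scores.** For $z\in[0,1]$, let $I(z)$ be a current cell maximizing
$$\mathrm{sc}(z,I)=zq_I-(1-z)p_I,$$
with a fixed rule for ties. The algorithm has an ROI multiplier with $\lambda_1=1$. It also carries a budget multiplier $\mu_t$ and a per-round budget $\beta$ for use in Section 4. In this section $\mu_t\equiv0$ and $\beta=1$. The preferred cell in round $t$ is
$$I_t=I(z_t),\qquad z_t=\frac{(1+\lambda_t)v_t}{(1+\lambda_t)v_t+\lambda_t+\mu_t}.\tag{3}$$

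**Groups.** Each round receives a group label in $\{1,\dots,G\}$ and a *representative* cell $I'_t$. A group contains at most $\nu$ rounds, all with the same representative.

If $n\le M$, each round of the block is its own group and $I'_t=I_t$. We then set $G=n$ and $\nu=1$.

If $n>M$, assign each $z\in[0,1]$ the class
$$\chi(z)=\max\big\{1,\ \lceil M(z+q_{I(z)}+p_{I(z)})/3\rceil\big\}\in\{1,\dots,M\}.$$
Fix as the representative of each class a widest cell among the cells $I(z)$ with $z$ in that class. Round $t$ has class $\chi(z_t)$ and takes its representative. Cut the rounds of each class, in order of arrival, into groups of $\nu=\lceil n/M\rceil$, and label groups in the order they open. There are at most $M+n/\nu\le2M$ groups, and we set $G=2M$.

In each block, $\min\{k,G\}$ labels are chosen uniformly at random and *monitored*. Each round is thus monitored with probability $\kappa=\min\{k,G\}/G$. The multipliers use predictions averaged over this choice:
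$$\begin{gathered}\bar q_t=(1-\kappa)q_{I_t}+\kappa q_{I'_t},\qquad \bar p_t=(1-\kappa)p_{I_t}+\kappa p_{I'_t},\\ g_t=v_t\bar q_t-\bar p_t+\varepsilon,\qquad h_t=\beta-\bar p_t+\varepsilon,\\ \lambda_{t+1}=\lambda_te^{-\eta g_t},\qquad \mu_{t+1}=\mu_te^{-\eta h_t}.\end{gathered}\tag{4}$$

**Algorithm 1** Bidding from block reports

For each block:

1. Draw the monitored labels.
2. In each round, observe $v_t$ and compute $I_t$, $I'_t$ and the group label.
   - If the label is not monitored, bid $u_{I_t}$.
   - If it is monitored and $I'_t$ has a pending half with unfilled quota, test the right endpoint of that half. Earlier tests in this block count toward the quota.
   - In any other monitored round, bid $u_{I'_t}$.
   - In all cases, update the multipliers by (4).
3. Request the number of tests won in each monitored group, and update the cells.

All tests in a group belong to one half of one cell, so the $k$ counters supply the required win frequencies.

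### 3.2 Regret and ROI violation analysis

**Theorem 1.** *Let $T\ge2$, $1\le n\le T$ and $\ell\ge\lceil\log_2(n+1)\rceil$. For all $H$ and $F$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\widetilde O(\Gamma(T,n,\ell)),\qquad \mathrm{Viol}_T=\widetilde O(\Gamma(T,n,\ell)).$$

The loss has three sources. Discretization and pooling cost $O(\varepsilon T)$. Collecting the tests costs $\widetilde O(1/(\kappa\varepsilon^2))$, because only a fraction $\kappa$ of the rounds is monitored. Waiting for reports costs $O(n)$ at each dyadic width. The cap on group size is needed for this last bound: without it, one class could fill most of a block and still go unmonitored for about $1/\kappa$ blocks. The choice (2) balances the first two terms. Appendix A gives the proof.

### 3.3 Lower bounds

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that the following holds for $T\ge T_0$, $1\le n\le T$ and $\ell\ge1$. Every randomized algorithm using $\ell$-bit block reports has an instance on which*
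$$\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}\ge\frac{c\,\Gamma(T,n,\ell)}{(\ln T)^{2/3}}.$$
*This remains true if the algorithm knows $H$ and $V^T$ in advance, and if $\mathrm{Viol}_T$ is replaced by the signed deficit $\mathbb E\sum_t(P_t-R_t)$.*

The hard instances have $m\approx\min\{n,\ell^{2/5}T^{1/10}\}$ closely spaced values. Each value has its own region of equally good bids, which may contain a hidden improvement of size $\varepsilon$. One further value supplies ROI surplus and fixes the optimal multiplier at one.

If the bidder keeps each value in its own region, it uses any candidate bid only about $n/m$ times per block. A report is then worth about $\ell n/m$ observations. It can gain more by moving auctions to other regions, at a cost of order at least $1/m^2$ each. Finding the improvements takes about $\varepsilon^{-3}$ observations. A loss below $\varepsilon T$ therefore requires
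$$\ell T/m+m^2\varepsilon T\gtrsim\varepsilon^{-3},$$
and optimizing over $m$ gives the theorem.

The next result shows that an ordinary invoice is an optimal report of logarithmic length. The winner pays its own bid, so the bidder can mark tests in the last digit of its bids and read a counter from the total.

**Corollary 1.** *Fix $A\ge5$. Suppose online bids must be multiples of a power of two $\omega\in[T^{-A},T^{-4}]$, and the only report is the exact total payment in each block. The minimax value of $\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}$ is*
$$\widetilde\Theta\big(n+\min\{n^{1/3}T^{2/3},\ T^{7/10}\}\big).$$

A count of all wins has no such feature. Every measurement made from it includes the noise of the entire block.

**Theorem 3.** *Suppose the only report is the total number of wins in each block. There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$ and $1\le n\le T$, every randomized algorithm has an instance on which*
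$$\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}\ge\frac{c\,\min\{n^{1/3}T^{2/3},\ T^{5/7}\}}{(\ln T)^{1/3}}.$$

Win counts are thus polynomially worse than invoices whenever $n=T^a$ with $1/10<a<5/7$. We do not prove that $5/7$ is attainable. Appendix B proves both theorems, and Appendix C.1 proves the corollary.

## 4 INCLUDING A HARD BUDGET

Now let $B=\beta T$ with $\beta\in(0,1]$, and require $\sum_tP_t\le B$ on every run. We make three changes to Algorithm 1. The budget multiplier starts at $\mu_1=1$. Each report includes the block's total payment. Before each block, the algorithm compares the remaining budget with the block's length, and if the budget is smaller it bids zero for the rest of the horizon.

**Theorem 4.** *Let $T\ge2$, $1\le n\le T$ and $\ell\ge3\lceil\log_2(T+1)\rceil$. The modified algorithm never exceeds the budget and satisfies*
$$\mathrm{Reg}^B_T=\widetilde O(\Gamma(T,n,\ell)/\beta),\qquad \mathrm{Viol}_T=\widetilde O(\Gamma(T,n,\ell)).$$
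*The lower bounds of Theorems 2 and 3, multiplied by $\beta$, hold for $\max\{\mathrm{Reg}^B_T,\mathrm{Viol}_T\}$. For every fixed $\beta$, the optimal rate is therefore $\widetilde\Theta(\Gamma(T,n,\ell))$.*

The proof is in Appendix C.2.

## REFERENCES

G. Aggarwal, G. Fikioris, and M. Zhao. No-regret algorithms in non-truthful auctions with budget and ROI constraints. *ACM Web Conference*, 2025.

Anonymous. Tight rates for bandit first-price autobidding. Under review at ICLR, 2027.

S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

H. Esfandiari, V. Mirrokni, and J. Schneider. Anonymous bandits for multi-user systems. arXiv:2210.12198, 2022.

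Y. Feng, Z. Huang, and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.

Z. Feng, S. Padmanabhan, and D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. *ACM Web Conference*, 2023.

O. Hanna, L. Yang, and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.

Z. Hu, Y. Wen, Y. Yao, J. Zhang, and Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448, 2026.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.

Y. Li, Y. Deng, W. Tang, and H. Zhang. No-regret online autobidding algorithms in first-price auctions. *NeurIPS*, 2025.

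Z. Lyu and Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

# A PROOF OF THE UPPER BOUND

To cover Section 4 as well, we allow $\beta\in(0,1]$ and $\mu_1\in\{0,1\}$. We also allow the algorithm to stop after $\tau$ rounds, provided each decision to run a block is made before that block begins. Sums over $t$ run up to $\tau$. Theorem 1 is the case $\beta=1$, $\mu_1=0$, $\tau=T$, in which $\mathrm{OPT}_B=\mathrm{OPT}$.

Let $\xi_t$ indicate that round $t$ is monitored. Put $\widehat I_t=I'_t$ if $\xi_t=1$, and $\widehat I_t=I_t$ otherwise. For a given block, let $\mathcal G$ consist of the preceding history and the block's values. By (4), the multipliers, the cells $I_t,I'_t$ and the group labels in that block are determined by $\mathcal G$. The monitored labels are independent of $\mathcal G$, so
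$$\mathbb E[\xi_t\mid\mathcal G]=\kappa.\tag{5}$$

### A.1 The cost of pooling

Set $\theta=0$ if $n\le M$, and $\theta=3/M$ otherwise. The parameters satisfy
$$\kappa\theta^2\le\varepsilon,\qquad G\nu\le4n,\qquad \frac1{\kappa\varepsilon^2}=O(\varepsilon T).\tag{6}$$
The first two bounds are immediate for $n\le M$. For $n>M$, they follow from $\kappa\theta^2\le9k/(2M^3)$ and $G\nu\le2(n+M)$. For the third, $G\le2\min\{n,M\}$ gives
$$1/\kappa\le1+6\min\{n/k,\ k^{-2/3}\varepsilon^{-1/3}\}.$$
By (2), $\varepsilon_0^3T\ge1$ and $\varepsilon_0^3T\ge\min\{n/k,k^{-2/3}\varepsilon_0^{-1/3}\}$. Since $\varepsilon>\varepsilon_0/2$, the third bound follows.

**Lemma 1.** *In every round, $|I'_t|\ge|I_t|$ and*
$$|q_{I'_t}-q_{I_t}|+|p_{I'_t}-p_{I_t}|\le\theta,\qquad \mathrm{sc}(z_t,I'_t)\ge\mathrm{sc}(z_t,I_t)-\theta^2/4.$$

*Proof.* Only $n>M$ needs an argument, and the width comparison holds by definition. Take $z<z'$ in one class. Let $\delta_q,\delta_p$ be the changes in $q,p$ from $I(z)$ to $I(z')$, and put $s=\delta_q+\delta_p$. Optimality at $z$ and at $z'$ gives
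$$zs\le\delta_p\le z's.$$
Hence $s\ge0$ and $\delta_p,\delta_q\in[0,s]$. Membership in one class gives $(z'-z)+s\le\theta$, which proves the first inequality. Exchanging the two cells loses $\delta_p-zs$ at $z$ and $z's-\delta_p$ at $z'$. Both are at most $(z'-z)s\le\theta^2/4$. □

### A.2 Cumulative prediction error

Whether a round is a test is decided before its competing bid is drawn. The successive tests of a half $I^+$ can therefore be coupled to an i.i.d. Bernoulli$(F(u_{I^+}))$ sequence. By Hoeffding's inequality, the average over its quota deviates by more than $|I^+|$ with probability at most $2e^{-2L}\le2T^{-4}$. There are at most $2/\varepsilon\le4T$ halves. Thus, on an event $\mathcal E$ of probability at least $1-8T^{-3}$, every cell ever created satisfies
$$F(u_I)\le q_I\le F(u_I)+2|I|.\tag{7}$$

Define $e_t=|F(b_t)-q_{\widehat I_t}|+|b_tF(b_t)-p_{\widehat I_t}|$.

**Lemma 2.** $\mathbb E\sum_te_t=\widetilde O(n+\varepsilon T)$.

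*Proof.* Always $e_t\le2$, so $\mathcal E^c$ contributes $O(1)$. On $\mathcal E$, since $b_t\in\widehat I_t$ and $|\widehat I_t|\le|I'_t|$,
$$e_t\le5|I'_t|+2\big(F(u_{\widehat I_t})-F(b_t)\big).$$

The last difference vanishes except at tests of a midpoint. A cell of width $w$ has at most $4L/w^2$ such tests. Over all cells of width $w$, the increments of $F$ from midpoint to right endpoint sum to at most one. Summing over dyadic $w>\varepsilon$ gives
$$\sum_t\big(F(u_{\widehat I_t})-F(b_t)\big)\le2L/\varepsilon^2.$$

Next, fix a cell of width $w>\varepsilon$. A monitored round represented by this cell is either one of its at most $8L/w^2$ tests, or lies in one of the at most two blocks in which one of its quotas is filled. A block has at most $\kappa G\nu\le4\kappa n$ monitored rounds. There are at most $1/w$ cells of width $w$, so on every path
$$\sum_t\xi_t|I'_t|\,\mathbf 1\{|I'_t|=w\}\le8L/w^2+8\kappa n.$$
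Take expectations, apply (5), and sum over $w$. Including the cells of width $\varepsilon$ gives
$$\mathbb E\sum_t|I'_t|\le\varepsilon T+\frac{3L}{\kappa\varepsilon^2}+8n\log_2(1/\varepsilon).$$
The claim follows from (6). □

### A.3 Optimism and the multipliers

This step follows Anonymous (2027), with the added $\varepsilon$ in (4) paying for pooling. Define
$$f(v,\lambda,\mu)=\mu\beta+\sup_bF(b)\big[(1+\lambda)v-(\lambda+\mu)b\big],\qquad D^\star=\inf_{\lambda,\mu\ge0}\mathbb E_vf(v,\lambda,\mu).$$
Then $0\le D^\star\le1$. Adding the benchmark's constraints with fixed multipliers bounds its value by $\sum_{t=1}^Tf(v_t,\lambda,\mu)$. Hence $\mathbb E\,\mathrm{OPT}_B\le TD^\star$.

Put $r_t=v_t\bar q_t+\varepsilon$ and $S_t=\lambda_tg_t+\mu_th_t$. The denominator in (3) is at most $2(1+\lambda_t+\mu_t)$. Lemma 1 and $\kappa\theta^2\le\varepsilon$ therefore give
$$r_t+S_t\ge\mu_t\beta+\max_Iq_I\big[(1+\lambda_t)v_t-(\lambda_t+\mu_t)a_I\big].\tag{8}$$
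The leftmost cell makes the maximum nonnegative.

Suppose the current cells satisfy (7). A bid $b\in I$ then has $F(b)\le q_I$ and $b\ge a_I$. If its true score is positive, that score is at most the term for $I$ in (8). So the right side of (8) is at least $f(v_t,\lambda_t,\mu_t)$. The multipliers, the current cells and the event $\{t\le\tau\}$ are determined before $v_t$ is drawn. Consequently,
$$\mathbb E\sum_t(r_t+S_t)\ge D^\star\,\mathbb E\tau-8T^{-2}.\tag{9}$$

Let $\Psi_t=\lambda_t+\mu_t$. We have $|g_t|,|h_t|\le2$, and (8) gives $S_t\ge-r_t\ge-2$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\Psi_{t+1}\le(1+4\eta^2)\Psi_t-\eta S_t\le(1+4\eta^2)\Psi_t+2\eta.$$
Thus $\Psi_t\le e^{4\eta^2T}(2+2\eta T)\le9T^{1/3}$. Telescoping the first inequality, and taking logarithms in (4), shows that on every path
$$\sum_tS_t\le22T^{2/3},\qquad -\sum_tg_t\le2T^{2/3}\ln(9T^{1/3}).\tag{10}$$
When $\mu_1=1$, the second bound also holds for $h_t$.

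### A.4 Realized value and payment

Note that $T^{2/3}\le2\varepsilon T$. By the definition of $e_t$ and by (5),
$$\mathbb E\sum_tR_t\ge\mathbb E\sum_t(v_tq_{\widehat I_t}-e_t)=\mathbb E\sum_t(r_t-\varepsilon-e_t).$$
Combining this with (9), (10) and Lemma 2 gives
$$\mathrm{Reg}^B_T\le\mathbb E[T-\tau]+\widetilde O(n+\varepsilon T).\tag{11}$$

For the deficit, let $y_t=(p_{I'_t}-p_{I_t})-v_t(q_{I'_t}-q_{I_t})$. Lemma 1 gives $|y_t|\le\theta$, and
$$P_t-R_t\le-g_t+\varepsilon+e_t+(b_t-v_t)(X_t-F(b_t))+(\xi_t-\kappa)y_t.$$
The fourth terms are martingale differences bounded by one. Their sum has expected absolute value at most $\sqrt T$.

The fifth terms, summed within blocks, are martingale differences across blocks. In one block, let $Y_j$ be the sum of $y_t$ over group $j$. Sampling labels without replacement has variance at most that of sampling with replacement. The conditional variance given $\mathcal G$ is therefore at most $\kappa\sum_jY_j^2$, which is at most $\kappa\nu\theta^2$ times the block's length. The total variance is at most $n\varepsilon T$ by (6). The sum thus has expected absolute value at most $\sqrt{n\varepsilon T}\le n+\varepsilon T$.

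Together with (10) and Lemma 2, this proves the first bound below:
$$\mathbb E\Big(\sum_t(P_t-R_t)\Big)_+=\widetilde O(n+\varepsilon T),\qquad \mathbb E\Big(\sum_t(P_t-\beta)\Big)_+=\widetilde O(n+\varepsilon T).\tag{12}$$
The second holds when $\mu_1=1$, by the same argument with $h_t$, $b_t$ and $p_{I'_t}-p_{I_t}$ in place of $g_t$, $b_t-v_t$ and $y_t$.

Finally, $n+\varepsilon T\le\Gamma(T,n,k)=\widetilde O(\Gamma(T,n,\ell))$, since $k=\Omega(\ell/\log T)$. Taking $\tau=T$ proves Theorem 1. □

# B PROOFS OF THE LOWER BOUNDS

Throughout, $T$ exceeds a large absolute constant. Parameters in this appendix are unrelated to those of the algorithm.

### B.1 The instances

Take integers $1\le m\le\min\{n,T^{1/6}\}$ and $K\ge22m$. Set
$$\Delta=\frac1{16m},\qquad \varepsilon=\frac{\Delta}{3K}=\frac1{48mK}.$$
Then $\varepsilon\le\Delta^2/4$ and $\varepsilon\le\Delta/66$.

There are $m+1$ *types*, and type $i$ has value $w_i/2$. Type $0$ has $w_0=15/16$ and probability $7/8$. Each type $i\ge1$ has $w_i=1+i\Delta$ and probability $1/(8m)$.

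Put $x_i=3/4+i\Delta$, and call $[x_{i-1},x_i]$ *region $i$*. On that region define
$$\Phi(b)=\frac{\phi_i}{w_i-b},\qquad \phi_i=\frac{(1+4\Delta)^i}{8}\qquad(1\le i\le m).$$
Also put $\phi_0=3/32$. The pieces of $\Phi$ join continuously, and $\Phi(3/4)=1/2$. On $[3/4,13/16]$ we have $1/2\le\Phi\le e^{1/4}/2<0.65$. Inside region $i$, $\Phi'=\Phi/(w_i-b)\in[8/5,13/5]$.

Divide $[3/4,13/16)$ into half-open intervals of length $\varepsilon$. The base CDF equals:

- $1/10$ on $[0,3/4)$;
- $\Phi$ evaluated at the left endpoint, on each of these intervals;
- $\Phi(13/16)$ on $[13/16,1)$, and $1$ at $1$.

Region $i$ contains $3K$ of the intervals. Call the middle $K$ its *windows* $W_{i1},\dots,W_{iK}$.

For $J\in\{0,\dots,K\}^m$, obtain $F_J$ as follows. For each $i$ with $J_i\ne0$, raise the base CDF on $W_{iJ_i}$ to the value of $\Phi$ at that window's right endpoint. The result is a CDF, and each raise lies between $\varepsilon$ and $3\varepsilon$.

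For type $i$ and bid $b$, the expectation of $2R_t-P_t$ is the *score* $(w_i-b)F_J(b)$. Let $\phi_i^J$ be its maximum over $b$. The *gap* of a bid is $\phi_i^J$ minus its score.

**Lemma 3.** *For every $J$:*

1. *Type $0$ has gap zero at bids $0$ and $3/4$. Every other type has gap zero at some bid in $[3/4,13/16]$.*
2. *If $i\ge1$ and $J_i\ne0$, type $i$ has gap at least $\varepsilon/4$ outside $W_{iJ_i}$.*
3. *In a window of region $i'$, a type $i\notin\{0,i'\}$ has gap at least $(i-i')^2\Delta^2/4$. Type $0$ has gap at least $\Delta/64\ge\Delta^2/4$.*
4. *Bid $1$ has gap at least $1/16$ for every type.*

*Proof.* Let $G_i(b)=(w_i-b)\Phi(b)$. Inside region $i'$,
$$G_i'(b)=(w_i-w_{i'})\Phi'(b).$$
For $i\ge1$, the function $G_i$ therefore increases up to region $i$, equals $\phi_i$ there, and then decreases. In the middle third of region $i'$, with $d=|i-i'|\ge1$,
$$\phi_i-G_i(b)\ge\tfrac85\Delta^2\Big(\frac{d(d-1)}2+\frac d3\Big)\ge\frac{d^2\Delta^2}2.$$
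Also $G_0(3/4)=\phi_0$ and $G_0'\le-1/10$. Hence $\phi_0-G_0\ge\Delta/30$ in every window.

On $[3/4,13/16]$ we have $0<w_i-b\le5/16$. The score there is at most $G_i$ outside raised windows, and at most $G_i+\varepsilon$ inside them. Below $3/4$ the score is at most $w_i/10\le\phi_i$, with equality for type $0$ at bid $0$. On $[13/16,1)$ it is at most $G_i(13/16)$. At bid $1$ it is $w_i-1\le\phi_i-1/16$.

Type $i$ attains $\phi_i$ at $x_i$. By the bounds above and the two bounds on $\varepsilon$, it can exceed $\phi_i$ only in its own raised window. The best bid in that window is its left endpoint, which scores at least $\phi_i+\varepsilon/4$. All four statements follow. □

### B.2 From gaps to regret and violation

Let $T_i$ count the rounds of type $i$, and put $N_0=6(n/m)\ln T$. Call $V^T$ *typical* if every type $i\ge1$ satisfies
$$T/(16m)\le T_i\le T/(6m)$$
and occurs at most $N_0$ times in every block. By Chernoff bounds, the first condition fails with probability at most $2me^{-cT/m}$. The second fails with probability at most $2^{-N_0}\le T^{-4}$ for each type and block. So $V^T$ is typical with probability at least $1-1/T$.

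Let $\mathcal L\ge0$ be the sum of the gaps of the submitted bids.

**Lemma 4.** *Under every $F_J$,*
$$\mathrm{Reg}_T+\mathrm{Viol}_T\ge\mathrm{Reg}_T+\mathbb E\sum_t(P_t-R_t)\ge\mathbb E\mathcal L-1.$$

*Proof.* Fix a typical sequence, and let $i_t$ be the type in round $t$. Give each nonzero type its bid from Lemma 3(1). There are at most $T/6$ such rounds, each with expected deficit in $[0,13/64]$. Type $0$ has expected deficit $-3/64$ at bid $0$ and $9/64$ at bid $3/4$.

The total expected deficit is thus negative if type $0$ always bids $0$, and positive if it always bids $3/4$. Some mixture makes it zero. That strategy is feasible, and its value equals its total score $\sum_t\phi^J_{i_t}$.

Since $\phi_i^J\le1$, it follows that $\mathbb E\,\mathrm{OPT}\ge\mathbb E\sum_t\phi^J_{i_t}-1$. Now subtract $\mathbb E\sum_t(2R_t-P_t)=\mathbb E\sum_t\phi^J_{i_t}-\mathbb E\mathcal L$. □

### B.3 The information needed

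Draw the coordinates of $J$ independently. Each is zero with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$.

Fix a typical value sequence and the algorithm's random seed. The bids and the report function in each block are then determined by earlier reports. This remains so if the algorithm knows $V^T$ in advance. The last report affects no bid, so we discard it. The remaining reports come from at most $T/n$ full blocks. Let $\mathbb P_J$ be their joint law.

When $J_i=0$, let $J^{ij}$ be $J$ with coordinate $i$ changed to $j$. Let $\bar{\mathcal L}$ be the expectation of $\mathcal L$ over $J$ and the outcomes, and define
$$\mathcal I=\mathbb E_{J}\sum_{i:J_i=0}\ \sum_{j=1}^K\mathrm{KL}(\mathbb P_J\,\|\,\mathbb P_{J^{ij}}).$$

**Lemma 5.** *If $\varepsilon\mathcal I\le1/800$, then $\bar{\mathcal L}\ge\varepsilon T/256$.*

*Proof.* Let $\rho_{ij}\in[0,1]$ be the fraction of type-$i$ rounds whose bid lies in $W_{ij}$. It is a function of the reports, and $\sum_j\rho_{ij}\le1$. For $J_i=0$, Pinsker's inequality gives
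$$\mathbb E_{\mathbb P_{J^{ij}}}\rho_{ij}\le\mathbb E_{\mathbb P_J}\rho_{ij}+\sqrt{\mathrm{KL}(\mathbb P_J\|\mathbb P_{J^{ij}})/2}.$$
Average over $i$, $j$ and the other coordinates of $J$. The average divergence is $2\mathcal I/(mK)=96\varepsilon\mathcal I$. By Jensen's inequality, the left side averages to at most $1/K+\sqrt{48\varepsilon\mathcal I}\le1/2$.

Each $J_i$ is nonzero with probability $1/2$, and $T_i\ge T/(16m)$. Lemma 3(2) now gives $\bar{\mathcal L}\ge\frac12\cdot\frac\varepsilon4\cdot\frac T{16}\cdot\frac12$. □

### B.4 The information in a short report

Fix $J$, a full block and the preceding reports. The block's bids are now fixed, and its outcomes are independent. Let $N_{ij}$ count its bids in $W_{ij}$, and let $\mathcal L_{\rm bl}$ be its total gap under $F_J$. For $J_i=0$, let $D_{ij}$ be the KL divergence from the law of this block's report under $J$ to its law under $J^{ij}$. All sums below are over pairs with $J_i=0$.

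Win probabilities in windows lie in $[1/2,0.65]$ and change by at most $3\varepsilon$. The bound $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$ shows that one affected outcome has divergence at most $40\varepsilon^2$, in either direction. Data processing gives
$$D_{ij}\le40\varepsilon^2N_{ij}.\tag{13}$$

**Lemma 6.** *Suppose the report has $\ell$ bits and $\sigma:=\varepsilon\sqrt{N_0\ln T}\le1/400$. Then*
$$\sum_{i,j}D_{ij}\le C\sigma^2\ell+C\varepsilon^2m^2\mathcal L_{\rm bl}+25T^{-2}.$$

*Proof. Frequently used windows.* If $N_{ij}>2N_0$, at least half of the bids in $W_{ij}$ come from types other than $i$. Each has gap at least $\Delta^2/4$. These windows therefore contain at most $8\mathcal L_{\rm bl}/\Delta^2$ bids in total. By (13), they contribute at most $C\varepsilon^2m^2\mathcal L_{\rm bl}$.

*Rarely used windows.* Unused windows contribute nothing. Index those with $1\le N_{ij}\le2N_0$ by $a$; there are at most $T$ of them. Let $Z_a$ be the likelihood ratio of the block's outcomes under the corresponding alternative, relative to $J$. All expectations are under $J$. The $Z_a$ have mean one. They are independent because they depend on disjoint sets of rounds.

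The variable $\ln Z_a$ is a sum of at most $2N_0$ independent terms in $[-9\varepsilon,9\varepsilon]$. Under either law its mean has absolute value at most $80\varepsilon^2N_0\le\sigma$. Hoeffding's inequality gives $|\ln Z_a|\le37\sigma$, and hence $|Z_a-1|\le74\sigma$, except with probability $2T^{-4}$ under either law. Write
$$A_a=(Z_a-1)\mathbf 1\{|Z_a-1|\le74\sigma\},\qquad B_a=Z_a-1-A_a.$$
Then $|A_a|\le1/4$. Bounding $|Z_a-1|$ by $Z_a+1$ on the exceptional event gives $\mathbb E|B_a|\le4T^{-4}$. Since $\mathbb EZ_a=1$, also $|\mathbb EA_a|\le4T^{-4}$.

Let $Y$ be the report, and let $\psi(u)=u-1-\ln u$. The likelihood ratio of $Y$ is $\mathbb E[Z_a\mid Y]\ge e^{-T}$, and $D_a=\mathbb E\,\psi(\mathbb E[Z_a\mid Y])$. For $|x|\le1/4$ and $1+x+y\ge e^{-T}$,
$$\psi(1+x+y)\le2x^2+6T|y|.$$
Indeed, if $|y|\le1/4$, this follows from $\psi(u)\le(u-1)^2$ for $u\ge1/2$. Otherwise the left side is at most $2|y|+T\le6T|y|$. Taking $x=\mathbb E[A_a\mid Y]$ and $y=\mathbb E[B_a\mid Y]$ yields
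$$D_a\le2\operatorname{Var}(\mathbb E[A_a\mid Y])+25T^{-3}.\tag{14}$$

For a report value $y$ of positive probability, let $\zeta$ be the vector with entries $\mathbb E[A_a\mid Y=y]-\mathbb EA_a$. For any vector $u$, Jensen's inequality, independence and Hoeffding's lemma give
$$\Pr(Y=y)\,e^{\langle u,\zeta\rangle}\le\mathbb E\,e^{\langle u,A-\mathbb EA\rangle}\le e^{(74\sigma)^2\|u\|^2/2}.$$
Choosing $u=\zeta/(74\sigma)^2$ shows that $\|\zeta\|^2\le2(74\sigma)^2\ln(1/\Pr(Y=y))$. The entropy of $Y$ is at most $\ell\ln2$. Averaging over $y$ therefore gives
$$\sum_a\operatorname{Var}(\mathbb E[A_a\mid Y])\le C\sigma^2\ell.$$
Summing (14) completes the proof. □

### B.5 Proof of Theorem 2

We bound the three terms of $\Gamma$ separately. Suppose $\bar{\mathcal L}\ge\varepsilon T/256$ for every typical sequence and every seed. Averaging and applying Lemma 4 then gives some $J$ with
$$\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}\ge\varepsilon T/1024-1/2.\tag{15}$$
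The same holds with the signed deficit.

*The term $T^{2/3}$.* Take $m=1$ and $K=\lceil T^{1/3}\rceil$. By (13) and the chain rule, $\varepsilon\mathcal I\le40\varepsilon^3T\le40/48^3<1/800$. Lemma 5 and (15) give a bound $cT^{2/3}$.

*The term $n$.* Take $m=1$ and $K=22$, so that $\varepsilon$ is a constant. Bids in the first block are independent of $J$. In each of its rounds, with probability at least $\frac18\cdot\frac12\cdot\frac{21}{22}$, the type is $1$, a window is raised, and the bid misses it. Hence $\mathbb E\mathcal L\ge cn$, and Lemma 4 gives a bound $cn-1/2$. Together with the previous term, this gives $c(n+T^{2/3})$.

*The remaining term.* If $\ell>T^{1/6}$, this term is at most $T^{2/3}$. Otherwise put
$$m=\big\lfloor\min\{n,\ell^{2/5}T^{1/10}\}\big\rfloor,\qquad \varepsilon_*=\Big(\frac m{\ell T}\Big)^{1/3}.$$
Then $\varepsilon_*T$ is at least half the minimum in (1). Since $m^{10}\le\ell^4T$ and $m^6\le T$,
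$$\varepsilon_*\le(m^2T)^{-1/4}\le m^{-2}.\tag{16}$$

For a small absolute constant $c_0$, take $K=\lceil(\ln T)^{2/3}/(48c_0m\varepsilon_*)\rceil$. By (16), $K\ge22m$. Moreover, $\varepsilon$ lies between $c_0\varepsilon_*/(\ln T)^{2/3}$ and half that quantity.

If $n>\varepsilon T$, the bound $cn$ already suffices. Otherwise,
$$\sigma^2=\frac{6\varepsilon^2n\ln^2T}m\le\frac{6\varepsilon^3T\ln^2T}m\le6c_0^3,$$
so Lemma 6 applies. Sum it over blocks by the chain rule and average over $J$:
$$\mathcal I\le C\varepsilon^2\Big(\frac{\ell T\ln^2T}m+m^2\bar{\mathcal L}\Big)+\frac{25}T.$$
If $\bar{\mathcal L}<\varepsilon T/256$, then (16) gives
$$\varepsilon\mathcal I\le C(c_0^3+c_0^4)+25/T\le1/800$$
for small $c_0$ and large $T$. This contradicts Lemma 5. Hence (15) holds, which proves the theorem. □

### B.6 Proof of Theorem 3

**Lemma 7.** *Consider $n'$ independent Bernoulli variables whose means lie in $[1/10,9/10]$ under a law $Q$. Let $P$ lower $N$ of the means by the same amount $\delta\le1/10$. The laws of the sum satisfy $\mathrm{KL}(P_{\rm sum}\|Q_{\rm sum})\le1000\,\delta^2N^2/n'$.*

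*Proof.* Mark each variable independently with probability $1/5$. Under $Q$, a variable of mean $q$ can be generated as a fair coin if marked, and with mean $(q-1/10)/(4/5)$ otherwise. To generate $P$, lower the means of the affected marked coins by $5\delta$.

Reveal the marks and all unmarked outcomes. They have the same law under $P$ and $Q$, and revealing them can only increase the divergence. Suppose $w\ge1$ coins are marked, of which $a\le N$ are affected. The law of their sum is unchanged if the affected coins form a uniformly random $a$-subset.

Let $S,S'$ be independent subsets of this kind. The likelihood ratio of the resulting mixture against fair coins has second moment
$$\mathbb E(1+100\delta^2)^{|S\cap S'|}\le\sum_{r=0}^a\binom ar\Big(\frac{100\delta^2a}w\Big)^r\le e^{100\delta^2N^2/w}.$$
Here we used that a fixed $r$-set lies in $S'$ with probability at most $(a/w)^r$. The KL divergence is at most the logarithm of this second moment, and it is zero when $w=0$. Finally, $\mathbb E[w^{-1}\mathbf 1\{w\ge1\}]\le2\,\mathbb E[(w+1)^{-1}]\le10/n'$. □

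Return to the setting of Appendix B.4, now with the win count as the report. We claim that
$$\sum_{i,j}D_{ij}\le C\varepsilon^2\ln T\,\big(n/m+m\mathcal L_{\rm bl}\big).\tag{17}$$

If more than half the bids equal $1$, Lemma 3(4) gives $\mathcal L_{\rm bl}\ge n/32$, and (13) proves the claim. Otherwise, apply Lemma 7 to the at least $n/2$ bids below $1$. The other outcomes are deterministic, so $D_{ij}\le C\varepsilon^2N_{ij}^2/n$.

Windows with $N_{ij}\le4N_0$ contribute at most $4N_0$ to $\sum N_{ij}^2/n$. For any other window, let $d=\lfloor N_{ij}/(4N_0)\rfloor\ge N_{ij}/(8N_0)$. The nonzero types at distance less than $d$ from $i$ supply at most $2dN_0\le N_{ij}/2$ of its bids. By Lemma 3(3), each remaining bid has gap at least
$$\min\Big\{\frac\Delta{64},\ \frac{d^2\Delta^2}4\Big\}\ge\frac{cN_{ij}}{nm\ln T},$$
where we used $N_{ij}\le n$ and $d^2\ge d$. These windows therefore contribute at most $Cm\mathcal L_{\rm bl}\ln T$ to $\sum N_{ij}^2/n$. This proves (17).

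Now take $m=\lfloor\min\{n,T^{1/7}\}\rfloor$ and $\varepsilon_*=(m/T)^{1/3}\le m^{-2}$. For small $c_0$, set $K=\lceil(\ln T)^{1/3}/(48c_0m\varepsilon_*)\rceil\ge22m$. If $\bar{\mathcal L}<\varepsilon T/256$, summing (17) and using $\varepsilon\le m^{-2}$ gives
$$\varepsilon\mathcal I\le C\ln T\,\big(\varepsilon^3T/m+\varepsilon^4mT\big)\le2Cc_0^3\le1/800.$$
This contradicts Lemma 5. So (15) holds with $\varepsilon T\ge c\,m^{1/3}T^{2/3}/(\ln T)^{1/3}$, as required. □

# C PROOFS FOR INVOICES AND BUDGETS

### C.1 Proof of Corollary 1

An invoice takes at most $n/\omega+1$ values, so it is a report of $O(\log T)$ bits. The lower bound follows from Theorem 2.

For the upper bound, let $T\ge15$ and run Algorithm 1 with $k=1$. Its nominal bids are multiples of its parameter $\varepsilon>T^{-1/3}/2$. Draw $U$ once, uniformly from $\{T^2+1,\dots,2T^2\}$. For a nominal bid $b<1$, submit $b+(U+1)\omega$ if the round is a test, and $b+U\omega$ otherwise. Submit a nominal bid of $1$ unchanged; its outcome is known.

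In a block, let $W$ count the wins at nominal bids below $1$, and let $W'$ count the tests among them. Since $\omega(UW+W')\le3/T<\varepsilon$, the invoice modulo $\varepsilon$ equals $\omega(UW+W')$. Since $W'\le n<U$, this determines $W'$, the counter that the algorithm needs.

Compare this run with an exact run of Algorithm 1 against the competing bids $d'_t=(d_t-U\omega)_+$. The outcomes agree unless some $d_t$ lies in $(b+U\omega,\,b+(U+1)\omega]$ for a multiple $b$ of $\varepsilon$. These intervals are disjoint as $b$ and $U$ vary. The runs therefore differ with probability at most $T\cdot T^{-2}$. When they agree, their total payments differ by at most one.

Given $U$, the $d'_t$ are i.i.d. with a CDF $F'\ge F$. A benchmark facing $F'$ can replace a bid $b$ by $b$ with probability $F(b)/F'(b)$ and by zero otherwise, reading $0/0$ as $1$. This matches the expected payment under $F$ and gives at least the same value. Hence $\mathrm{OPT}(F',V^T)\ge\mathrm{OPT}(F,V^T)$. The bound $\widetilde O(\Gamma(T,n,1))$ of Appendix A therefore carries over with an additive $O(1)$. □

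### C.2 Proof of Theorem 4

A block's payment is a multiple of $\varepsilon$ in $[0,n]$, so it takes at most $n/\varepsilon+1\le(T+1)^2$ values. Reserving $2\lceil\log_2(T+1)\rceil$ bits for it leaves room for
$$k=\lfloor\ell/\lceil\log_2(T+1)\rceil\rfloor-2=\Omega(\ell/\log T)$$
counters, with $k\ge1$. A block is run only if the remaining budget covers a payment of one in each of its rounds. The budget is therefore never exceeded.

Appendix A applies with $\mu_1=1$. Zero bids after stopping have no payment and nonnegative value, so (12) bounds the ROI violation. If $\tau<T$, then $\sum_{t\le\tau}P_t>\beta T-n$. On every path, therefore,
$$\beta(T-\tau)\le n+\Big(\sum_{t\le\tau}(P_t-\beta)\Big)_+.$$
By (12), $\mathbb E[T-\tau]=\widetilde O(\Gamma/\beta)$. Substituting into (11) gives the regret bound.

For the lower bounds, multiply all values and competing bids in Appendix B by $\beta$. An ROI-feasible strategy then has expected payment at most $\beta T$, so $\mathrm{OPT}_B=\mathrm{OPT}$. A bid above $\beta$ has the same certain outcome as bid $\beta$ and a higher payment, so we may assume the algorithm never uses one. Rescaling by $1/\beta$ recovers the instances of Appendix B, and both regret and violation scale by $\beta$. □
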